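\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}[lemma]{Proposition}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\LB}{\overline{\mathcal{L}}}

\begin{document}

\title{The critical onset of cooperative waves\\ in a planar lattice model of the retina}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a single retinal wave in a nearest-neighbour model on the square lattice. Inputs from bursting cells combine by a monotone rule, and a burst is prolonged once two neighbouring cells burst. Excitation thresholds are i.i.d., with a positive continuous density on $(0,\infty)$. We prove that, however strong these cooperative effects are, infinite waves appear continuously at a single critical coupling. There, the tail of the wave size lies between two power laws, and rectangles of any fixed shape are crossed with probability bounded away from $0$ and $1$. At every other coupling, finite waves have tails lighter than any power. The theorem covers the zero-temperature Gaussian random-field Ising model without nucleation, and proves for it the conjectured absence of first-order depinning in two dimensions. The values of the critical exponents are not determined.
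\end{abstract}

\section{Introduction}

Before it responds to light, the vertebrate retina is swept by spontaneous waves that help to wire the visual pathways. In stage II of development they travel through a sheet of starburst amacrine cells coupled by acetylcholine (Ach). Each burst leaves a slow after-hyperpolarisation (sAHP), so a wave meets an uneven landscape of excitability \cite{ZLZ}. Hennig et al.\ \cite{Hennig} explained the broad distribution of wave sizes by a percolation transition, and Lansdell et al.\ \cite{Lansdell} compared the network to a forest fire.

Cessac and Matzakou-Karvouniari \cite{CMK} identified what these analogies leave out: the cells cooperate. Their inputs add up, and bursting neighbours prolong each other's bursts. After simulating a biophysical model in one dimension, they raised three questions. \textit{What happens in two dimensions? Does cooperation change the critical behaviour? Can power laws hold on a whole interval of couplings, as in a Griffiths phase?}

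Cooperation can in fact destroy a critical point. In the generalized epidemic process, a site with $k$ active neighbours is activated with probability $q_k$. On random graphs, strong cooperation makes the density of the outbreak jump at threshold \cite{DW,BPG}. Field theory and simulations find the same in dimension three and above \cite{JMS,BPG}. Reinforcement of the transmitting cell was studied numerically in \cite{PR}.

The planar case has long been disputed. Compact growth at weak disorder was reported for fluid invasion and for the random-field Ising model (RFIM); see \cite{CR} and the review in \cite{Gr}. Drossel and Dahmen \cite{DD} argued that for the RFIM this is a finite-size effect. Grassberger \cite{Gr} conjectured from simulations that critically pinned interfaces in isotropic planar media always belong to the class of ordinary percolation. The Aizenman--Wehr theorem \cite{AW} concerns equilibrium states and does not decide the matter.

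Rigorous planar theory rests on Russo--Seymour--Welsh crossing estimates. These are available for epidemics in which neighbours act separately \cite{CD}, for directed percolation \cite{DTT}, and for very general models of unoriented paths \cite{KST,Ba}. They do not apply here. A curve that stops a cooperative wave holds from one side only. Moreover, two such curves that cross need not combine, because a cell in the corner receives input from both. Oriented blocking curves of this kind are familiar from polluted bootstrap percolation \cite{GM}.

In this paper we build a crossing theory for these curves. It gives the phase diagram of a cooperative wave in an independent landscape, and with it the qualitative part of the conjectures of \cite{DD,Gr} for the models defined below. Section \ref{S:model} states the model and the theorem. Section \ref{S:barriers} describes how waves stop. Section \ref{S:glue} shows how blocking curves can be joined without changing the coupling. Section \ref{S:coupling} varies the coupling and proves the theorem.

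Several ideas are borrowed. The alternative between few and many chances to join two paths comes from work on slabs \cite{DST,NTW}, and the chaining of arches from \cite{DT}. The fact that paths cannot oscillate too much at every scale was exploited by Bollob\'as and Riordan \cite{BR}. Our use of a sharp threshold on a torus follows \cite{FK,BR}.

\section{A model for one stage II wave}\label{S:model}

\subsection{The biophysics of recruitment}

In \cite{CMK}, a cell starts to burst when its Ach conductance reaches a saddle-node bifurcation. This defines a threshold $\Theta$, which increases with the cell's sAHP. The conductance is $g\sum_yU(A_y)$, where $g$ is the coupling, $A_y$ is the Ach released by the neighbour $y$, and $U$ is increasing and saturates. Feedback from bursting neighbours increases $A_y$.

We keep summation and feedback, and idealise the rest. The landscape is frozen during the wave and independent from cell to cell. Bursts are taken long enough for all inputs to a cell to overlap. Feedback has two levels: a burst is brief while the cell's recruiter is its only bursting neighbour, and prolonged once it has a second one.

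\subsection{The model}

\emph{Cells} are the unit squares of the grid $\ZZ^2$. Two cells are neighbours if they share a side, and connectedness refers to this relation. Distances are in the sup norm. We write $B_n$ for the set of cells in $[-n,n]^2$, and $o$ for the cell $[0,1]^2$.

A cell is \emph{silent}, \emph{brief} or \emph{prolonged}; in the last two states it is \emph{bursting}. A cell with $m$ prolonged and $j$ brief neighbours receives the input $g\,\Gamma(m,j)$, where $g>0$. We assume:
\begin{enumerate}
\item[(H1)] $\Gamma(0,0)=0<\Gamma(0,1)$, and $\Gamma(m,j)\le\Gamma(m,j+1)\le\Gamma(m+1,j)$ for $m+j\le3$.
\item[(H2)] The thresholds $\Theta_x$ are i.i.d., with a positive continuous density on $(0,\infty)$.
\end{enumerate}
Nothing bounds the strength of cooperation, and the variance of the thresholds may be arbitrarily small.

A wave starts from a \emph{source} $A$, a set of cells held prolonged. All other cells are initially silent. At each step, every silent cell $x$ whose input is at least $\Theta_x$ starts bursting. A bursting cell outside $A$ is prolonged if at least two of its neighbours are bursting, and brief otherwise. Thus a brief cell that recruits one neighbour is prolonged in return, and may then recruit another.

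Let $W(A)$ be the final set of bursting cells, and let the \emph{core} $W^\circ(A)$ be the final set of prolonged cells. Both increase with $A$ and $g$, and decrease with the thresholds. Every cell of $W(A)$ is joined to $A$ by a self-avoiding path in $W(A)$. All cells of that path except possibly the first are prolonged. In particular, a brief cell has exactly one bursting neighbour, which lies in the core.

When $\Gamma$ depends only on $k=m+j$, this is the generalized epidemic process. Every choice $0<q_1\le\dots\le q_4<1$ arises in this way. The zero-temperature Gaussian RFIM without nucleation, with exchange $J\ge0$, external field $H$ and local fields $h_x$, is the case
\[
\Theta_x=e^{-h_x},\qquad g=e^H,\qquad \Gamma=e^{J(2k-4)}\mathbf 1_{k\ge1}.
\]

\subsection{The three regimes}

Write $W=W(\{o\})$ and
\[
\theta(g)=\PP_g(|W|=\infty),\qquad \rho(g)=\lim_{n\to\infty}\PP_g\big(o\in W(B_n^c)\big).
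\]
A rectangle of cells is \emph{crossed} if the wave whose source is its bottom row reaches its top row, when cells outside the rectangle are kept silent.

\begin{theorem}\label{T:main}
Under {\rm(H1)} and {\rm(H2)} there is $g_c\in(0,\infty)$ with the following properties. The constants $c,C>0$ depend on $\Gamma$ and on the law of the thresholds.
\begin{enumerate}[(i)]
\item \textbf{Localized waves.} If $g<g_c$, then $\PP_g(|W|\ge s)$ decays exponentially in $s$.
\item \textbf{Critical waves.} At $g=g_c$, for all $s,n\ge1$,
\[
c\,s^{-C}\le\PP_{g_c}(|W|\ge s)\le C s^{-c},\qquad \PP_{g_c}\big(o\in W(B_n^c)\big)\le Cn^{-c}.
\]
For every $\lambda\ge1$ there is $c_\lambda>0$ such that every large enough rectangle with aspect ratio in $[1/\lambda,\lambda]$ is crossed with probability in $[c_\lambda,1-c_\lambda]$.
\item \textbf{Extended waves.} If $g>g_c$, then $\theta(g)>0$ and $\rho(g)>0$. On $\{|W|=\infty\}$, almost surely $|W\cap B_n|/|B_n|\to\rho(g)$. The probability $\PP_g(s\le|W|<\infty)$ decays at least exponentially in $\sqrt s$. Finally,
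\[
\theta(g)+\rho(g)\le C\,(g-g_c)^c .
\]
\end{enumerate}
\end{theorem}

\subsection{Probabilistic tools}

A threshold matters only through its \emph{type}, that is, its position among the finitely many possible inputs. We compare thresholds by their types. A cell is \emph{primed} if $\Theta_x\le g\Gamma(0,1)$ and \emph{refractory} if $\Theta_x>g\Gamma(4,0)$. These are the lowest and highest types. Let $q=q(g)>0$ be the smaller of their probabilities. An event is \emph{increasing} if raising thresholds preserves it.

We use three standard results on product measures.
\begin{itemize}
\item \textit{Harris--FKG.} Increasing events are positively correlated, and so are decreasing events. Hence, if a union of $k$ increasing events has probability $p$, one of them has probability at least $1-(1-p)^{1/k}$ (the square-root trick).
\item \textit{BK--Reimer} \cite{Re}. An event of probability $p$, depending on finitely many types, is certified by $k$ disjoint sets of cells with probability at most $p^k$.
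\item \textit{Influences} \cite{BKKKL}. For an event of probability $p$ depending on $N$ i.i.d.\ types, some cell has influence at least $c_0\,p(1-p)(\log N)/N$, with $c_0>0$ universal. The influence of a cell is the probability that changing its type can change whether the event occurs.
\end{itemize}
We also use a direct consequence of independence. If an event $H$ is preserved when $k$ given cells are made refractory, then
\begin{equation}\label{E:insert}
\PP(\text{these cells are refractory}\mid H)\ge q^k .
\end{equation}
The same holds with ``primed'' in place of ``refractory''.

\section{From single cells to barriers}\label{S:barriers}

\subsection{Blocked edges}

We identify an oriented grid edge with the pair $(y,x)$ of the cells on its left and on its right, and call $x$ its \emph{head}. The edge stands for a prolonged input from $y$ to $x$. For a set $S$ of cells, let $\partial S$ be the set of edges $(y,x)$ with $y\in S$ and $x\notin S$. At each vertex, $\partial S$ has as many incoming as outgoing edges.

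Let $\Pi$ be a set of oriented edges, and let $m_x$ be the number of them with head $x$. Call $x$ a \emph{leaf} of $\Pi$ if $g\Gamma(m_x,0)\ge\Theta_x$. Let $j_x$ be the number of leaves $y$ neighbouring $x$ such that neither $(x,y)$ nor $(y,x)$ is in $\Pi$. We say that $\Pi$ is \emph{blocked} if:
\begin{enumerate}
\item[(B1)] every leaf has $m_x=1$ and no neighbouring leaf;
\item[(B2)] every other cell has $g\Gamma(m_x,j_x)<\Theta_x$.
\end{enumerate}
If $(y,x)$ belongs to a blocked set and $x$ is a leaf, the three neighbours of $x$ other than $y$ are its \emph{outer} neighbours. The two of them that touch the edge are \emph{lateral}. The \emph{witnesses} of an edge are its head and, if the head is a leaf, the outer neighbours. Cells that witness no edge have $m_x=j_x=0$.

A \emph{barrier} is a self-avoiding oriented path whose edge set is blocked. The law of the family of barriers is invariant under translations and quarter turns. It is also invariant under a reflection combined with reversal of the direction of travel.

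\begin{lemma}\label{L:basic}
Let $\Pi$ be blocked.
\begin{enumerate}[(a)]
\item Every $\Pi'\subset\Pi$ is blocked. It remains so in any landscape that is at least as high on the witnesses of its edges.
\item The witnesses of an edge of $\Pi$ are not all primed.
\item $\Pi$ remains blocked if we add edges with refractory heads, or a blocked set whose heads are at distance at least $3$ from those of $\Pi$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Passing to $\Pi'$ can only remove leaves, and a removed leaf has $m'_x=j'_x=0$. Let $x$ be a cell that is not a leaf of $\Pi$. A neighbour $y$ counted in $j'_x$ has kept its unique incoming edge, so $(x,y)\notin\Pi$. Hence $y$ was counted in $m_x$ or $j_x$, and by (H1) the input of $x$ does not increase.

Raising thresholds on the witnesses again only removes leaves. A removed leaf has $j_x=0$, so it satisfies (B2). Other inputs do not increase.

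(b) A primed head is a leaf. Its outer neighbours are not leaves and have $m_x+j_x\ge1$. By (B2) they are not primed.

(c) An edge with a refractory head changes only the input of that head. In the second case, no cell is equal or adjacent to heads of both sets.
\end{proof}

\subsection{How waves stop}

\begin{lemma}\label{L:stop}
For every source $A$, the set $\partial W^\circ(A)$ is blocked, and its leaves are the brief cells. Conversely, if $A\subset S$ and $\partial S$ is blocked with leaf set $J$, then $W(A)\subset S\cup J$.
\end{lemma}

\begin{proof}
For a boundary $\partial S$, cells of $S$ have $m_x=j_x=0$. For any other cell, $m_x$ and $j_x$ count its neighbours in $S$ and among the leaves.

Take $S=W^\circ(A)$. A leaf is a bursting cell outside the core, so it is brief. A brief cell bursts under the input of its single bursting neighbour, which is in the core, so it is a leaf and satisfies (B1). Condition (B2) says that the wave has stopped.

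For the converse, declare $S$ prolonged, $J$ brief and all other cells silent. By (B1) and (B2), no cell moves up from this state. By monotonicity, the wave from $A$ never exceeds it.
\end{proof}

\subsection{The front in a rectangle}

Let $Q$ be a grid rectangle with sides of length at least $2$. A path is \emph{in $Q$} if all its heads are cells of $Q$. Write $\partial_QS$ for the set of edges of $\partial S$ with head in $Q$. For disjoint segments $\alpha,\beta$ of the sides of $Q$, let $\{\alpha\to\beta\}$ be the increasing event that some barrier in $Q$ runs from $\alpha$ to $\beta$.

Extend such a barrier $\gamma$ by two rays outside $Q$, perpendicular to $\alpha$ and $\beta$. The resulting simple curve splits the cells of the plane into connected sets $\LL(\gamma)$ and $\RR(\gamma)$, on its left and right. We have $\gamma=\partial_Q\LL(\gamma)$. Let $\LB(\gamma)$ be $\LL(\gamma)$ together with the leaves of $\gamma$. By (B1), outer neighbours of leaves lie outside $\LB(\gamma)$.

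\begin{lemma}\label{L:front}
Let $\gamma,\gamma'$ be barriers crossing $Q$ in this way.
\begin{enumerate}[(a)]
\item If $S\subset\LL(\gamma)$, the leaves of $\partial_QS$ lie in $\LB(\gamma)$, and $\partial_QS$ satisfies {\rm(B2)} at every cell outside $\LB(\gamma)$.
\item The set $\partial_Q(\LL(\gamma)\cap\LL(\gamma'))$ is blocked.
\item Among the barriers from $\alpha$ to $\beta$ that avoid a given set of vertices, if there are any, one has a smallest left side. Call it the \emph{front} $\gamma$. The front and its leaves do not change if cells outside $\LB(\gamma)$ are made refractory. Nor do they change if cells outside $\LB(\gamma)$ that are not witnesses of $\gamma$ are made primed.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) A leaf of $\partial_QS$ outside $\LL(\gamma)$ has at least as many neighbours in $\LL(\gamma)$ as in $S$. It is therefore a leaf of $\gamma$. By (H1), a cell $x\in Q\setminus\LB(\gamma)$ then receives no more input from $\partial_QS$ than from $\gamma$. The same holds for $x\notin Q\cup\LB(\gamma)$. Indeed, such a cell has no neighbour $y\in Q\cap\LL(\gamma)$, because $(y,x)$ would lie neither on $\gamma$ nor on a ray.

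(b) Let $S=\LL(\gamma)\cap\LL(\gamma')$, and let $x$ be a leaf of $\partial_QS$, say with $x\notin\LL(\gamma)$. Then $x$ is a leaf of $\gamma$. It has only one neighbour in $\LB(\gamma)$, and that neighbour must lie in $S$. By (a), (B1) holds at $x$ and (B2) holds at its outer neighbours. At the remaining non-leaves $j_x=0$, so (B2) is automatic.

(c) Let $\gamma,\gamma'$ be two candidates and take $S$ as in (b). Outside $Q$, the set $\partial S$ consists of one ray entering at $\alpha$ and one leaving at $\beta$. Since $\partial S$ is balanced at each vertex, $\partial_QS\subset\gamma\cup\gamma'$ contains a self-avoiding path $\gamma''$ between these rays. By (b), it is a candidate. Its extension does not cut the connected set $\RR(\gamma)\cup\RR(\gamma')$, so $\LL(\gamma'')\subset S$. This proves that the front exists.

After either modification, $\gamma$ is still a barrier with the same leaves. By (a), whether a path to its left is a barrier depends only on the thresholds in $\LB(\gamma)$. These have not changed.
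\end{proof}

\section{The mechanism of barrier gluing}\label{S:glue}

Lemma \ref{L:front}(b) lets a barrier turn left onto another at no cost. A right turn creates a corner that is attacked from two sides, and this corner must be filled with refractory cells. We shall find suitable corners by holding the wave against an artificial wall, which is then removed one cell at a time.

\subsection{Splicing}

Let $T$ be a nonempty set of vertices of $Q$, and let $r\in\{2,3\}$. For a vertex $v$, let $d(v)$ be its distance to $T$. For a cell $x$, let $d(x)$ be the minimum of $d$ over its corners. Put $Z=\{x:d(x)\le r+2\}$.

For $D\subset Z$, the \emph{virtual landscape} is primed on $D$, refractory on $Z\setminus D$, and equal to the true landscape elsewhere. A \emph{contact} of a virtual barrier is an edge with a witness in $Z\setminus D$.

A \emph{chain} is a sequence of cells in which successive cells share a corner. The edges with a given head form a cycle. So one can walk along a chain in either direction, using only edges whose heads belong to it.

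\begin{lemma}\label{L:splice}
Follow a virtual barrier in $Q$, forwards or backwards, from a vertex $v_0$ with $d(v_0)\ge r+2$. Suppose that it reaches $T$.
\begin{enumerate}[(a)]
\item There is a first contact $e$. All heads up to and including that of $e$ have $d\ge r+1$.
\item Fix a witness $z\in Z\setminus D$ of $e$, so that $d(z)\ge r$. There is a \emph{test set} of at most $9$ cells within distance $7$ of $z$, each lying in $Z$ or being an outer neighbour of a virtual leaf at $e$. If these cells are truly refractory, the part followed, including $e$, is a true barrier. It is then joined to $T$ by a chain of refractory cells of $Q$.
\item Suppose that $T$ consists of one or two true barriers $\gamma$ crossing $Q$, at distance at least $20$ from each other, with $v_0$ on their right. Then $z$ and the test set can be taken outside each $\LB(\gamma)$.
\end{enumerate}
All choices can be made by a fixed rule from $D$, the paths and their leaves.
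\end{lemma}

\begin{proof}
(a) The first head has $d\ge r+1$, and $d$ changes by at most $1$ between successive heads. Consider the first head with $d=r+1$. It and its neighbours lie in $Z$. By Lemma \ref{L:basic}(b), its edge is a contact.

(b) If the head of $e$ is not a virtual leaf, it equals $z$, and we put it in the test set. Otherwise we put in its three outer neighbours, one of which is $z$. When these cells are refractory, the true landscape is at least the virtual one on all witnesses of the part followed. That part is then a true barrier, by Lemma \ref{L:basic}(a).

An endpoint of $e$ is a corner of $z$, unless $z$ is the outer neighbour opposite to $e$. In that case a lateral neighbour lying in $Q$ joins $e$ to $z$. Either way we reach a corner $w_0\in Q$ of $z$, with $k=d(w_0)\in[r,r+3]$. Move towards a nearest point of $T$ by horizontal, vertical or diagonal unit steps $w_0,\dots,w_k$ in $Q$. Choose a cell $x_i$ of $Q$ having $w_{i-1}$ and $w_i$ as corners. Then $d(x_i)=k-i$, so $x_i\in Z$. Add $x_1,\dots,x_k$ to the test set.

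(c) The part followed and all the chosen cells except $x_k$ are disjoint from $T$. They therefore lie on the right, as does $x_k$, and only $x_k$ can be a leaf of $\gamma$. If it is one, replace it by a lateral neighbour that lies in $Q$ and touches $x_{k-1}$. Such a neighbour exists because $x_{k-1}\in Q$ touches $x_k$ only on the side away from the edge of $\gamma$. This neighbour touches $\gamma$ and lies outside $\LB(\gamma)$.
\end{proof}

\subsection{Repeated trials}

We say that events $F_1,\dots,F_k$ \emph{force} $E$ if
\[
\PP(E)\ge\psi\big(\min_i\PP(F_i)\big),
\]
where $\psi$ is nondecreasing, positive on $(0,1]$, and tends to $1$ at $1$. The function $\psi$ may depend on $q$, and later on a parameter $K$, but never on the scale. Forcing is transitive.

\begin{lemma}\label{L:trials}
Let $G$ and $F$ be increasing events. On $G$, suppose that a procedure runs for finitely many steps. Each step \emph{releases} at most $4$ cells not released before. It also names a test set of at most $36$ cells, each within distance $7$ of a cell released at that step. Assume:
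\begin{enumerate}[(1)]
\item Making the $i$-th test set refractory preserves $G$ and the record of the first $i$ steps. If this set is refractory, $E$ occurs.
\item Making all released cells primed preserves $G$ and the whole record. If they are all primed, $F$ fails.
\end{enumerate}
Then $G$ and $F$ force $E$.
\end{lemma}

\begin{proof}
By (2), there is at least one step on $G\cap F$. By (1), \eqref{E:insert} and Harris--FKG,
\[
\PP(E)\ge q^{36}\,\PP(G)\,\PP(F).
\]

Call a step \emph{fresh} if its test set is disjoint from those of the earlier fresh steps. Given the record up to a fresh step and the failure of the earlier fresh tests, its test set is refractory with probability at least $q^{36}$, by \eqref{E:insert}. So the probability of at least $t$ fresh steps without $E$ is at most $(1-q^{36})^t$.

A cell is tested at most $15^2$ times. Hence, with fewer than $t$ fresh steps, at most $C_1t$ cells are released, where $C_1=4\cdot36\cdot15^2$. By (2) and \eqref{E:insert}, this has probability at most $q^{-C_1t}\PP(F^c)$. Therefore
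\[
\PP(E^c)\le\PP(G^c)+\inf_{t\ge1}\big[(1-q^{36})^t+q^{-C_1t}\,\PP(F^c)\big].
\]
The right side tends to $0$ as $\PP(G),\PP(F)\to1$.
\end{proof}

We always use the following \emph{wall procedure}. The set $T$ is either fixed or made of true fronts as in Lemma \ref{L:splice}(c). Start with $D=\emptyset$. As long as the required virtual crossings exist, take their fronts, apply Lemma \ref{L:splice}, and release the cells $z$ by adding them to $D$. This ends because $Z$ is finite. The record consists of the true and virtual fronts with their leaves.

The record has the invariance required in Lemma \ref{L:trials}. For (1), the true fronts are preserved by Lemmas \ref{L:splice}(c) and \ref{L:front}(c). Test cells in $Z$ do not affect any virtual landscape. The other test cells lie outside $\LB(\gamma'_i)$, where $\gamma'_i$ is the current virtual front. Virtual landscapes decrease from step to step, so $\gamma'_i$ was also a barrier at each step $j<i$, with no additional leaves. By minimality and Lemma \ref{L:front}(a), $\LB(\gamma'_j)\subset\LB(\gamma'_i)$. Thus Lemma \ref{L:front}(c) preserves all virtual fronts up to step $i$.

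For (2), released cells lie in $Z$, so they do not affect virtual landscapes. They also lie on the right of the true fronts and have $d\ge2$. They are therefore not witnesses of those fronts, and Lemma \ref{L:front}(c) applies. Note finally that, if all released cells are primed, the true landscape is nowhere higher than the last virtual one.

\subsection{Consequences}

\begin{proposition}[Gluing]\label{P:glue}
Let $\alpha,\alpha',\beta,\beta'$ be segments of the sides of $Q$, at mutual distance at least $5$. Suppose that they occur in this cyclic order, in either sense. Then $\{\alpha\to\beta\}$ and $\{\alpha'\to\beta'\}$ force $E=\{\alpha\to\beta'\}$.
\end{proposition}

\begin{proof}
Suppose that the order is counterclockwise, and let $\gamma,\gamma'$ realise the two events. Outside $Q$, the boundary of $\LL(\gamma)\cap\LL(\gamma')$ consists of the ray entering at $\alpha$ and the ray leaving at $\beta'$. So $E$ occurs by Lemma \ref{L:front}(b), and Harris--FKG concludes.

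Now let the order be clockwise, so that $\beta'$ is on the right of paths from $\alpha$ to $\beta$. Let $F_0$ be the event that a barrier in $Q$ from $\alpha$ comes within distance $3$ of $\beta'$. Let $G$ be the event that a barrier from $\alpha$ to $\beta$ stays at distance at least $4$ from $\beta'$. Both are increasing, and their union contains $\{\alpha\to\beta\}$. By the square-root trick, two claims suffice.

\emph{$F_0$ forces $E$.} Run the wall procedure on the whole probability space, with $T=\beta'$ and $r=3$. Use the virtual fronts from $\alpha$ to $\beta'$, followed forwards. A refractory test set gives $E$, by Lemma \ref{L:basic}(c) and erasure of loops. Suppose that all released cells are primed. A barrier realising $F_0$ would be a barrier in the last virtual landscape. It could be continued to $\beta'$ through cells with $d\le2$, which are never released. The procedure would then not have stopped. Thus $F_0$ fails, and Lemma \ref{L:trials} applies.

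\emph{$G$ and $\{\alpha'\to\beta'\}$ force $E$.} On $G$, let $T=\gamma$ be the front among the barriers realising $G$, and take $r=2$. Use the virtual fronts from $\alpha'$ to $\beta'$, followed backwards. Each of them meets $\gamma$. If a test set is refractory, walk along $\gamma$, then along the chain, then along the spliced barrier to $\beta'$. The heads of the two barriers have $d=0$ and $d\ge3$ respectively. By Lemma \ref{L:basic}(c) the walk is blocked, and $E$ occurs. If all released cells are primed, $\{\alpha'\to\beta'\}$ fails. Again Lemma \ref{L:trials} applies.
\end{proof}

Define the \emph{shelter} events
\[
S(m,m')=\{W(B_{m'}^c)\cap B_m=\emptyset\},\qquad S_n=S(30n,50n).
\]
The event $S(m,m')$ is increasing and depends only on $B_{m'}$. When it occurs, no wave whose source is outside $B_{m'}$ enters $B_m$.

\begin{proposition}[Shelters]\label{P:shelter}
For $n\ge10$, the event that a barrier crosses a $100n\times7n$ rectangle lengthwise, in a given direction, forces $S_n$.
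\end{proposition}

\begin{proof}
Let $Q=[-50n,50n]^2$, and consider the four bands of width $7n$ along its sides. Let $G$ be the event that barriers run up the left band and down the right band. Let $F$ be the event that barriers run rightwards along the top band and leftwards along the bottom band. By symmetry and Harris--FKG, the given event forces both $G$ and $F$.

On $G$, run the wall procedure with $r=2$ and $T=\gamma_L\cup\gamma_R$, the fronts of the left and right bands. At each step use the virtual fronts of both horizontal bands. The top one has a contact near $\gamma_L$ and, later, one near $\gamma_R$. Choose such a pair with no contact in between. Between them it has a vertex on the vertical axis, from which we apply Lemma \ref{L:splice} in both directions. Treat the bottom front likewise. This releases four cells, and we unite the four test sets. Test cells of one horizontal front lie far to the right of the other, so the invariance of the record still holds. If all released cells are primed, $F$ fails.

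Suppose that a test set is refractory. The top and bottom connections give disjoint curves across the strip between the extended $\gamma_L$ and the vertical axis. By planarity, the bottom one meets $\gamma_L$ before the top one does. Similarly, the top one meets $\gamma_R$ first. We obtain a closed walk in $Q$ that winds once clockwise around $B_{31n}$. It is blocked by Lemma \ref{L:basic}(c).

Let $S$ be the set of cells reachable from outside $Q$ without crossing an edge of this walk from left to right. The winding number cannot decrease along such a route, so $S\cap B_{31n}=\emptyset$. The set $\partial S$ is part of the walk, and Lemma \ref{L:stop} gives $S_n$. Lemma \ref{L:trials} concludes.
\end{proof}

A slight asymmetry in the shape of a barrier is now enough to build a shelter. Let $K\ge8$ be a power of $2$, and let $n\ge16K$ be a power of $8$. For integers $i$ and $K\le a\le2K$, put
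\[
\delta=n/K,\qquad I_i=[i\delta,(i+1)\delta]\times\{0\},\qquad Q_a=[-a\delta,(a+5)\delta]\times[0,7n].
\]
The \emph{elementary events} are the translates and rotations of
\begin{align*}
R_a&=\{I_0\to\text{right side}\}\text{ in }Q_a,\\
L_a&=\{I_4\to\text{left side}\}\text{ in }Q_a,\\
V&=\{I_0\to\text{top side}\}\text{ in }[-2n,3n]\times[0,7n].
\end{align*}

\begin{lemma}\label{L:elem}
Every elementary event forces $S_n$, with $\psi$ depending only on $q$ and $K$.
\end{lemma}

\begin{proof}
The mirror image of $R_a$ is $\{\text{left side}\to I_4\}$ in $Q_a$. By Proposition \ref{P:glue}, $R_a$ therefore forces the arch $\{I_0\to I_4\}$. For $k\ge2$, glue $\{I_0\to I_{2k}\}$ to the translated arch $\{I_{2k-2}\to I_{2k+2}\}$, in a rectangle of height $7n$ containing both. This gives $\{I_0\to I_{2k+2}\}$. After $51K$ such steps, the barrier contains a lengthwise crossing of a fixed $100n\times7n$ rectangle. Proposition \ref{P:shelter} then applies.

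In the same way, $L_a$ forces $\{I_4\to I_0\}$, and these arches are chained leftwards.

Finally, a rotated copy of $V$ crosses $[-2n,5n]\times[0,5n]$ rightwards. Gluing $V$ to it in $[-2n,5n]\times[0,7n]$ gives a barrier from $I_0$ to the right side. An initial part of this barrier realises $R_{2K}$.
\end{proof}

\section{The effect of varying the coupling}\label{S:coupling}

\subsection{The threshold value}

An \emph{$n$-barrier} is a barrier that ends when it first reaches distance $n$ from its starting point. Let $X_n\le n^2$ be the largest number of vertex-disjoint $n$-barriers starting in $[0,n)^2$.

\begin{lemma}\label{L:finite}
There is a universal $\varepsilon\in(0,1)$ with the following properties.
\begin{enumerate}[(a)]
\item If $\PP_g(X_n\ge1)<\varepsilon$ for some $n$, the probability that an $m$-barrier starts at a given vertex decays exponentially in $m$.
\item If $\PP_g(S(m,3m))>1-\varepsilon$ for some $m$, then $|W|$ has an exponential tail.
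\end{enumerate}
\end{lemma}

\begin{proof}
Suppose that sites of $\ZZ^2$ are bad with probability less than $\varepsilon$, with range of dependence at most $10$. For small $\varepsilon$, the usual count of lattice animals gives the following bound. With probability at least $1-e^{-k}$, no connected set of $k$ sites containing the origin is at least half bad.

For (a), tile the plane by translates of $[0,n)^2$. Call a tile bad if an $n$-barrier starts in it. An $m$-barrier visits only bad tiles until it is at distance $m-n$ from its start.

For (b), tile the plane by translates of $B_m$. Call a tile bad if the corresponding translate of $S(m,3m)$ fails. The tiles met by $W$ form a connected set, and all but boundedly many are bad.
\end{proof}

Let $H_n$ be the decreasing event that no $n$-barrier starts in $[-9n,9n]^2$. By Harris--FKG and Lemma \ref{L:basic}(b),
\[
\PP(H_n)\ge\PP(X_n=0)^{361}>0.
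\]
On $H_n$, no blocked circuit around $o$ has diameter in $[n,8n)$. If $W$ is finite, the outer boundary of its core is a blocked circuit around $o$, by Lemma \ref{L:stop}. Likewise, if $o\notin W^\circ(B_m^c)$, the component of $o$ in the complement of that core has such a circuit as outer boundary. Harris--FKG therefore gives
\begin{equation}\label{E:lower}
\PP(|W|\ge8^\ell)\ge\prod_{0\le k<\ell}\PP(H_{8^k}),\qquad \min(\theta,\rho)\ge\prod_{k\ge0}\PP(H_{8^k}).
\end{equation}

Let $\mathcal G$ be the set of couplings that satisfy the hypothesis of Lemma \ref{L:finite}(a). Probabilities of local events are continuous in $g$, and barriers disappear as $g$ grows. For large $g$ almost all cells are primed. Hence $\mathcal G=(g_c,\infty)$ for some finite $g_c$.

For $g\in\mathcal G$, the probability $1-\PP(H_n)$ is exponentially small in $n$. By \eqref{E:lower}, $\theta(g)>0$ and $\rho(g)>0$. So the hypothesis of Lemma \ref{L:finite}(b) fails on $\mathcal G$. It holds for small $g$, whence $g_c>0$. By continuity,
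\begin{equation}\label{E:gc}
\PP_{g_c}(X_n\ge1)\ge\varepsilon,\qquad \PP_{g_c}(S_n)\le\PP_{g_c}\big(S(20n,60n)\big)\le1-\varepsilon\qquad\text{for all }n.
\end{equation}

\subsection{Counting barriers at the threshold}

A barrier that realises no elementary event must swing from side to side many times. It then contains many disjoint barriers at a smaller scale. This gives a contraction for the mean number of barriers.

\begin{proposition}\label{P:crit}
There is $c>0$ such that, for all large enough powers $n$ of $8$,
\[
\PP_{g_c}(S_n)\ge c\qquad\text{and}\qquad\PP_{g_c}(X_n=0)\ge c .
\]
\end{proposition}

\begin{proof}
Fix $g=g_c$, and take $K,n,\delta$ as in Lemma \ref{L:elem}.

\emph{Step 1: elementary events are realised few times.} By Lemma \ref{L:elem} and \eqref{E:gc}, every elementary event $E$ has probability at most $1-c_K$, where $c_K>0$ does not depend on $n$. Let $M_E$ be the largest number of vertex-disjoint barriers realising $E$. These barriers are ordered from left to right. If two are ten places apart, every grid path between them in the rectangle meets the nine in between. They are thus at distance at least $5$, and their witnesses are disjoint. By BK--Reimer, $\PP(M_E>10k)\le(1-c_K)^{k+1}$. Hence $\EE M_E\le10/c_K$.

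\emph{Step 2: other barriers oscillate.} Consider an $8n$-barrier starting in $[0,8n)^2$. After a rotation, it ends $8n$ above its start. Let $y_0$ be the least multiple of $n$ not below its starting height. Keep the part between its first visit to height $y_0+7n$ and the preceding visit to height $y_0$. Translate by an element of $\delta\ZZ\times n\ZZ$ so that this part starts in $I_0$. The number of possible rotations and translations is bounded in terms of $K$.

Let $\tau_a^-$ and $\tau_a^+$ be the times at which this part first reaches the abscissae $-a\delta$ and $(a+1)\delta$, with value $\infty$ if it never does.
\begin{itemize}
\item If $\tau_{2K}^-=\tau_{2K}^+=\infty$, it realises $V$.
\item If $\tau_{a+4}^+<\tau_a^-$ for some $a\in[K,2K-4]$, an initial part realises $R_a$.
\item If $\tau_{a+4}^-<\tau_a^+$ for some such $a$, an initial part realises a translate of $L_a$.
\end{itemize}
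In the remaining case, for one choice of signs,
\[
\infty>\tau_{2K}^{\pm}>\tau_{2K-4}^{\mp}>\tau_{2K-8}^{\pm}>\cdots,
\]
down to the index $K$. The barrier then traverses the strip $[-n,n]\times\mathbb R$ at least $K/4$ times. So it contains $K/4$ vertex-disjoint $n$-barriers.

Let $Y_n$ be the largest number of vertex-disjoint $n$-barriers starting in $[-8n,16n)^2$. Then $\EE Y_n\le576\,\EE X_n$. We have shown that
\begin{equation}\label{E:count}
X_{8n}\le\frac4K\,Y_n+\sum_{E\in\mathcal E}M_E ,
\end{equation}
where $\mathcal E$ is a deterministic family of at most $C_K$ elementary events.

\emph{Step 3: contraction.} With $K=2^{13}$, Step 1 and \eqref{E:count} give
\[
\EE X_{8n}\le\tfrac12\,\EE X_n+10\,C_K/c_K
\]
for all large powers $n$ of $8$. Hence $\EE X_n\le M$ for some constant $M$ and all powers $n$ of $8$.

\emph{Step 4: conclusion.} Now choose $K$ so large that $2304M/K\le\varepsilon/2$. By Markov's inequality, $\PP(Y_n\ge K/4)\le\varepsilon/2$. By \eqref{E:count},
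\[
\{X_{8n}\ge1\}\subset\{Y_n\ge K/4\}\cup\bigcup_{E\in\mathcal E}E .
\]
In view of \eqref{E:gc}, some $E\in\mathcal E$ has probability at least $\varepsilon/(2C_K)$. Lemma \ref{L:elem} gives the first bound. All events on the right are increasing, so Harris--FKG gives $\PP(X_{8n}=0)\ge\frac12c_K^{C_K}$. This is the second bound.
\end{proof}

\subsection{Proof of Theorem \ref{T:main}}

Below, $n$ is a large power of $8$ whenever $S_n$ or $X_n$ appears.

\subsubsection{Critical waves}

The lower bound on $\PP_{g_c}(|W|\ge s)$ follows from \eqref{E:lower} and Proposition \ref{P:crit}.

For the upper bounds, take the $24$ translates of $S_n$ centred at the points of $30n\ZZ^2$ at distance $90n$ from the origin. They all occur with probability at least $c^{24}$, and they depend only on $B_{140n}\setminus B_{40n}$. When they occur, no wave whose source avoids this annulus enters $B_{120n}\setminus B_{60n}$. The annuli for different powers of $8$ are disjoint. Hence, for some $\kappa>0$ and all $m$,
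\begin{equation}\label{E:arm}
\PP_{g_c}(W\not\subset B_m)+\PP_{g_c}\big(o\in W(B_m^c)\big)\le Cm^{-\kappa}.
\end{equation}
Since $|B_m|=4m^2$, this gives both upper bounds.

Consider now a large rectangle of width $w$ and height $h$, with $w/h\in[1/\lambda,\lambda]$. Take the largest $n\le h/200$. A number of translates of $S_n$, bounded in terms of $\lambda$, shelters a band across its middle from the bottom row. By Harris--FKG, the crossing fails with probability bounded below.

Conversely, suppose that the crossing fails. Apply Lemma \ref{L:stop} with all cells outside the rectangle made refractory. The outer boundary of the core contains a blocked path from the right side to the left side, at heights between $1$ and $h-1$. Its leaves are in neither the top nor the bottom row. So a part of it that crosses the middle third has all its witnesses in the rectangle, and is a true barrier. Take the largest $n\le w/4$. By Proposition \ref{P:crit} and Harris--FKG, with probability bounded below no $n$-barrier starts in the rectangle. On this event the rectangle is crossed. This proves (ii).

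\subsubsection{Localized waves}

Let $g<g_c$. Let $\PP^u$ be the law of the types at $g_c$ after each cell is made refractory independently with probability $u$. By (H2), there is $u_0\in(0,1)$ such that
\[
\PP(\Theta\le g\,b)\le(1-u_0)\,\PP(\Theta\le g_c\,b)
\]
for each positive value $b$ of $\Gamma$. So the types under $\PP_g$ stochastically dominate those under $\PP^{u_0}$.

On the torus of side $200n$, with $N=(200n)^2$ cells, let $f(u)$ be the $\PP^u$-probability that some translate of $S_n$ occurs. By Proposition \ref{P:crit}, $f(0)\ge c$. The derivative $f'(u)$ is the sum over cells of the gain from replacing a type drawn at $g_c$ by the refractory type. Each term is at least $q(g_c)$ times the influence of the cell. All influences are equal, so
\[
f'(u)\ge c_0\,q(g_c)\,f(u)\,(1-f(u))\log N .
\]
Thus $f(u_0)\to1$ as $n\to\infty$.

Split the translations into $400$ squares of side $10n$. By the square-root trick, with $\PP_g$-probability tending to $1$, a translate of $S_n$ by some vector of $[0,10n)^2$ occurs. This event has the same probability in the plane, and it implies $S(20n,60n)$. Lemma \ref{L:finite}(b) proves (i).

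\subsubsection{Extended waves}

Let $g>g_c$. We have already shown that $\theta(g)$ and $\rho(g)$ are positive. A finite wave of size at least $s$ gives a blocked circuit around $o$ of diameter at least $\sqrt s-2$. Lemma \ref{L:finite}(a) and a union bound give the stated tail. The same lemma shows that almost surely there is no infinite barrier.

Let $I=\bigcap_mW(B_m^c)$. This set is a translation-covariant function of the landscape, so by the ergodic theorem it has density $\rho(g)$. Suppose that $W$ is infinite. We claim that $I\subset W$.

Take $x\notin W$, and let $D$ be its component in the complement of the core. The set $\partial(D^c)$ is blocked and balanced, and contains no infinite forward path. It therefore contains a circuit. This circuit separates $D$ from the infinite connected core, so $D$ is finite. The leaves of $\partial(D^c)$ belong to $W$. Lemma \ref{L:stop} with $S=D^c$ now gives $x\notin W(B_m^c)$ for large $m$, which proves the claim.

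On the other hand, a cell $x\in W$ far from $o$ is also reached by the wave from the complement of the translate of $B_m$ around $x$. By the ergodic theorem, the upper density of $W$ is at most $\PP_g(o\in W(B_m^c))$ for every $m$. Hence $W$ has density $\rho(g)$.

Finally, the two events in \eqref{E:arm} depend on $O(m^2)$ cells. For $g\le g_c+1$, the type of each cell differs between $g_c$ and $g$ with probability $O(g-g_c)$. Thus
\[
\theta(g)+\rho(g)\le Cm^{-\kappa}+Cm^2(g-g_c).
\]
Taking $m=\lceil(g-g_c)^{-1/3}\rceil$ proves (iii). \qed

\section{Discussion}

\subsection{Cooperation and dimension}

In one dimension a single refractory cell stops the wave, so the model has no transition. On random graphs, strong cooperation makes the transition abrupt \cite{DW,BPG}. Theorem \ref{T:main} shows that on the square lattice there is always a continuous critical point, even with feedback prolongation. There is no range of couplings in which a massive stimulus can invade the lattice from arbitrarily far away while a single cell cannot start an infinite wave.

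The crossing estimates also constrain the geometry. With probability bounded below, a critical front of length $n$ advances a distance of order $n$. This excludes pinning within a distance $n^\zeta$ with $\zeta<1$. It also contrasts with directed percolation, whose critical boxes have width much smaller than their length \cite{DTT}.

\subsection{Robustness during development}

In this model, power laws occur at one coupling only. Cooperation together with independent disorder therefore does not produce the Griffiths phase of wave sizes suggested in \cite{CMK}. If the retina has such a phase, it relies on an ingredient omitted here. One candidate is the correlation that earlier waves leave in the sAHP landscape.

\subsection{Open questions}

We have not shown that the exponents exist, or that they equal those of ordinary percolation. That part of the conjecture of \cite{Gr}, and of the question in \cite{CMK}, remains open.

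The proof needs both primed and refractory cells; for narrow bounded disorder, growth can be faceted \cite{Gr}. It also uses the saturation of prolongation at two bursting neighbours. With further levels, or with longer dendrites, the strength of a front depends on the holes behind it, and barriers cease to be local. Extending the theorem to those networks and to bursts of finite duration would bring it closer to the biophysical model.

\end{document}
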